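\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\uW}{\underline{W}}
\newcommand{\oW}{\overline{W}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\title{\textbf{Double-Robust Inference for Causal Panel Data Models Without Duality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper studies the large-sample behavior of the doubly robust panel data estimator of Arkhangelsky and Imbens. Their main theorem says that the estimator exists with probability approaching one, that its weights converge, and that it is asymptotically normal. Their proof analyzes a dual program with one parameter per unit. I give a short proof that uses only the weights. Sample weights satisfy the population constraints once they are averaged, and population weights satisfy the sample constraints once they are slightly rescaled. These two facts force the weights to converge. The argument needs no rank condition, no uniform overlap, and no fourth moments.
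\end{abstract}

\noindent\textbf{Keywords}: fixed effects, balancing weights, double robustness, projections, exchangeability.

\section{Introduction}

Many panel data estimators of causal effects are weighted sums of the outcomes. With $Y_{it}$ the outcome of unit $i=1,\dots,N$ in period $t=1,\dots,T$, they take the form
\begin{equation}\label{eq:est}
\hat\tau=\frac{1}{NT}\sum_{i,t}\hat\gamma_{it}Y_{it}.
\end{equation}
\citet{AI} choose the weights of smallest norm that remove unit effects, balance a list of features across units, and are non-negative on treated observations. The estimator then has a causal interpretation under either a two-way model for the outcomes or a sufficiency model for the assignments. Their main theorem (their Theorem~2) establishes existence, convergence of the weights, and asymptotic normality for large $N$ and fixed $T$.\footnote{Numbering and comparisons refer to the revision of arXiv:1909.09412 whose Section~7 is titled ``Inference.'' I have not compared it with the text printed in the journal.} The difficulty lies in the first two claims. The number of constraints grows with $N$, the sign constraints can bind in the limit, and each unit's weights depend on the whole sample.

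The first contribution of this paper is a simpler proof. Up to scale, $\hat\gamma$ is the projection $\hat r$ of the treatment indicators on the cone $\K_N$ of weights that are balanced in the sample. Let $r$ be their projection on the cone $\K$ of weights that are balanced in the population. One can pass between the cones in both directions:
\begin{itemize}
\item \emph{Averaging.} The expectation of a unit's sample weights, given its own assignments and covariates, lies in $\K$. This follows from the symmetry of the units.
\item \emph{Rescaling.} Multiplying each unit's population weights by a number close to one gives an element $\tilde r$ of $\K_N$. The numbers are the residuals of one linear regression.
\end{itemize}
Adding the inequalities that characterize the two projections then gives, in the root mean square norm over the sample,
\begin{equation}\label{eq:key}
\E\|\hat r-r\|_N^2\le\E\|r-\tilde r\|_N\to0.
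\end{equation}
Existence and convergence both follow from (\ref{eq:key}), because overlap makes $r$ non-zero.

The second contribution is a by-product. Several of the original hypotheses play no part in this argument, so the theorem holds without them. In particular, it covers populations in which some units are always treated.

\section{Literature}

The closest earlier work is the appendix of \citet{AI}, and I know of no other approach to their theorem in the literature. They derive a Lagrangian dual and prove five lemmas about it. The first shows that the profiled unit effects are Lipschitz in the remaining multipliers. The second constructs population multipliers from a rank condition. The third shows that the sample multipliers converge, using an adaptation of the small-ball method and the Dvoretzky--Kiefer--Wolfowitz inequality. The fourth bounds the dual value away from zero, and the fifth obtains feasibility and strong duality with the help of Farkas' lemma. The authors remark that standard GMM theory would simplify the third lemma. That change would leave the dual program and the other steps in place. Here there are no multipliers to construct or estimate, no uniform law of large numbers, and no separate feasibility argument.

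Related results for cross-section balancing weights treat different programs. \citet{HW} prove convergence of minimax linear weights in the norm used here, with penalized imbalance and no sign constraints. \citet{IZL} handle non-negativity by showing that it is asymptotically inactive in their setting, which need not be the case in this one.

Each ingredient of the proof is known in another context. The averaging step is the usual way to bound a random allocation problem by its expected instance; see \citet[Lemma~2.1]{DJSW}. The rescaling factors are the linear calibration weights of \citet{DS}, or, up to normalization, the implied probabilities of Euclidean likelihood \citep{ABR}. The proof that they are close to one follows \citet{Owen}. Comparing projections on nearby convex sets through their variational inequalities is classical \citep{Mosco,Falk}. From \citet{AI} I keep the identification argument, the use of the propensity score to rule out degeneracy, and the passage from convergence of the weights to normality. My contribution is to combine averaging and rescaling into (\ref{eq:key}). None of these papers is needed to check the proof.

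\section{Setup}

Units are independent and identically distributed, $T$ is fixed, and $N\to\infty$. Unit $i$ has an assignment path $\uW_i=(W_{i1},\dots,W_{iT})\in\{0,1\}^T$ with mean $\oW_i$, observed covariates $X_i$, and an unobserved confounder $U_i$. The researcher specifies a statistic $S_i=S(\uW_i,X_i)$. Potential outcomes and error terms are integrable. Two assumptions are maintained throughout.

\begin{assumption}{\sc(No Dynamics)}\label{as:static}
Potential outcomes depend on the current treatment only, so that $Y_{it}=Y_{it}(0)+W_{it}\tau_{it}$ with $\tau_{it}\equiv Y_{it}(1)-Y_{it}(0)$.
\end{assumption}

\begin{assumption}{\sc(Latent Unconfoundedness)}\label{as:unc}
$\uW_i\indep\{Y_{it}(0),Y_{it}(1)\}_{t}\mid U_i,X_i$.
\end{assumption}

\noindent A third assumption describes the assignment model, which may or may not be correct.

\begin{assumption}{\sc(Sufficiency)}\label{as:suf}
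$\uW_i\indep U_i\mid S_i,X_i$.
\end{assumption}

\citet{AI} state the two independence conditions before they introduce covariates. With covariates the conditions are understood given $X_i$, as their equation (7.5) requires. The proof of Theorem~\ref{th:main} below uses them only to derive that equation.

\section{Double robustness}

\subsection{Identification}

For completeness I include the identification result, Theorem~1 of \citet{AI}. It concerns the case without covariates, and weights $\gamma_{it}=\gamma_t(\uW_i)$ such that
\begin{equation}\label{eq:dr}
\E\Bigl[\frac1T\sum_t\gamma_{it}W_{it}\Bigr]=1,\qquad
\sum_t\gamma_{it}=0,\qquad
\E[\gamma_{it}\mid S_i]=0,\qquad
\gamma_{it}W_{it}\ge0.
\end{equation}

\begin{theorem}\label{th:id}
Let Assumptions \ref{as:static} and \ref{as:unc} hold without covariates. If Assumption~\ref{as:suf} holds, or if $\E[Y_{it}(0)\mid U_i]=\alpha(U_i)+\lambda_t$, then all weights satisfying (\ref{eq:dr}) give
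\[
\E\Bigl[\frac1T\sum_t\gamma_{it}Y_{it}\Bigr]=\E\Bigl[\frac1T\sum_t\gamma_{it}W_{it}\,\E[\tau_{it}\mid U_i]\Bigr],
\]
which is a convex combination of treatment effects.
\end{theorem}

\subsection{Algorithm}

Take two $p$-dimensional feature maps $\psi^{(1)}$ and $\psi^{(2)}$ and stack them with the period indicators:
\[
\psi_{it}\equiv\bigl(\mathbf 1_{t=1},\dots,\mathbf 1_{t=T},\ \psi^{(1)}(X_i,S_i,t),\ \psi^{(2)}(X_i,t)\bigr)\in\R^{T+2p}.
\]
The estimator is (\ref{eq:est}), where $\hat\gamma$ minimizes $\sum_{i,t}\gamma_{it}^2$ subject to
\begin{equation}\label{eq:prog}
\begin{aligned}
&\frac1{NT}\sum_{i,t}\gamma_{it}W_{it}=1, &\qquad &\sum_{i,t}\gamma_{it}\psi_{it}=0,\\
&\sum_t\gamma_{it}=0\ \text{ for all } i, &&\gamma_{it}W_{it}\ge0\ \text{ for all } i,t.
\end{aligned}
\end{equation}
If the constraints cannot be met, the estimator does not exist. On that event I set $\hat\gamma=0$.

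\section{Inference}

\subsection{Statistical framework}

The first two assumptions say that at least one of the two models is correct.

\begin{assumption}\label{as:out}
$Y_{it}(0)=\alpha_t(U_i)+\psi^{(2)}(X_i,t)^\top\delta^{(2)}+\nu_{it}$, where $\E[\nu_{it}\mid U_i,X_i]=0$.
\end{assumption}

\begin{assumption}\label{as:either}
One of the following holds.
\begin{itemize}
\item[(i)] Assumption~\ref{as:suf} is satisfied, and $\alpha_t(U_i)=\beta_t+\psi^{(1)}(X_i,S_i,t)^\top\delta^{(1)}+\upsilon_{it}$, where $\E[\upsilon_{it}\mid S_i,X_i]=0$.
\item[(ii)] $\alpha_t(U_i)=\beta_t+\alpha(U_i)$. In this case put $\upsilon_{it}\equiv0$.
\end{itemize}
\end{assumption}

Write $D_i\equiv(\uW_i,X_i)$. The target and the overall error are
\[
\tau_{cond}\equiv\frac1{NT}\sum_{i,t}\hat\gamma_{it}W_{it}\,\E[\tau_{it}\mid D_i],\qquad
\epsilon_{it}\equiv\nu_{it}+\upsilon_{it}+W_{it}\bigl(\tau_{it}-\E[\tau_{it}\mid D_i]\bigr).
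\]
The remaining assumptions concern the features, overlap, and moments.

\begin{assumption}\label{as:bdd}
The vectors $\psi_{it}$ are almost surely bounded by a constant.
\end{assumption}

\begin{assumption}\label{as:overlap}
$\oW_i$ is a function of $S_i$, and $e_{it}\equiv\E[W_{it}\mid S_i,X_i]$ satisfies $\pr(0<e_{it}<1)>0$ for some $t$.
\end{assumption}

\begin{assumption}\label{as:mom}
$\E[\epsilon_{it}^2\mid D_i]\le\overline\sigma^2<\infty$ for all $t$.
\end{assumption}

\subsection{Formal results}

The weights are defined on the sample, so they are compared in the empirical norm $\|v_t\|_2^2\equiv\frac1N\sum_iv_{it}^2$.

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:static}, \ref{as:unc}, and \ref{as:out}--\ref{as:mom}:
\begin{itemize}
\item[(a)] the probability that the program (\ref{eq:prog}) has a unique solution tends to one;
\item[(b)] there are square-integrable weights $\gamma^\star_{it}=\gamma^\star_t(X_i,\uW_i)$ for which
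\[
\frac1T\sum_t\|\hat\gamma_t-\gamma_t^\star\|_2=o_p(1);
\]
\item[(c)] $\sqrt N(\hat\tau-\tau_{cond})$ converges in distribution to $\mathcal N(0,\sigma^2)$, where
\[
\sigma^2=\E\Bigl[\Bigl(\frac1T\sum_t\gamma^\star_{it}\epsilon_{it}\Bigr)^2\Bigr]<\infty.
\]
\end{itemize}
\end{theorem}

These are the three conclusions of Theorem~2 in \citet{AI}. Assumptions \ref{as:out} and \ref{as:either} restate their Assumptions 7.1 and 7.2, and the other hypotheses are weaker than theirs:
\begin{itemize}
\item Assumption~\ref{as:bdd} follows from their Assumption 7.3(b), continuity on a compact set. Their rank condition 7.3(a) is not used.\footnote{That condition needs a normalization. The period indicators sum to one, so the demeaned features are collinear unless one indicator is dropped. Theorem~\ref{th:main} covers every such normalization.}
\item Their Assumption 7.4 puts $\oW_i$ in $S_i$ and requires $e_{it}<1-\eta$ almost surely for some $\eta>0$. This implies Assumption~\ref{as:overlap} unless nobody is ever treated. In that case the first constraint in (\ref{eq:prog}) cannot be met, so any version of the theorem must exclude it. Their Lemma~A.4 does so tacitly.
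\item Assumption~\ref{as:mom} is their Assumption 7.5 without the fourth moments and without the lower bound on the variance.
\end{itemize}

\begin{remark}
The dropped conditions exclude natural designs. Uniform overlap fails whenever a positive share of units is always treated, as in Table~1 of \citet{AI}. The rank condition concerns variation across a unit's control periods. It fails, for example, when $T=2$ and the two possible paths are $(0,1)$ and $(1,0)$. With $S_i=\oW_i$ and no covariates, both designs satisfy Assumption~\ref{as:overlap}.
\end{remark}

\section{Conclusion}

The large-sample behavior of the doubly robust estimator follows from two properties of its constraints. Those that involve a single unit define a convex cone, so they survive averaging and rescaling. Those that link units are finitely many sample moments, so one regression restores them. This proves the main theorem of \citet{AI} in full. I have not revisited their separate result on the bootstrap, or the rate for the weights that appears inside their proof but not in their theorem.

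\appendix
\section{Appendix}

Beyond elementary probability, including the i.i.d.\ law of large numbers and central limit theorem, the proofs use only the projection theorem. It says that if $K$ is a non-empty closed convex cone in a real Hilbert space, then each point $x$ has a unique nearest point $q\in K$, and
\begin{equation}\label{eq:proj}
\langle x-q,q\rangle=0,\qquad \langle x-q,v\rangle\le0\ \text{ for all } v\in K.
\end{equation}
In particular, $\|q\|\le\|x\|$ and $\|x-q\|\le\|x\|$.

\subsection{Projection representation}

Let $|\cdot|$ be the Euclidean norm, and let $L^2$ be the space of square-integrable $\R^T$-valued functions of $D_1$. For $N\times T$ arrays $u,v$ with rows $u_i,v_i$, and for $f,g\in L^2$, put
\[
\langle u,v\rangle_N\equiv\frac1{NT}\sum_iu_i^\top v_i,\qquad
\langle f,g\rangle\equiv\frac1T\E\bigl[f(D_1)^\top g(D_1)\bigr],
\]
with norms $\|\cdot\|_N$ and $\|\cdot\|$. A function $f\in L^2$ also stands for the array with rows $f_i=f(D_i)$, so that $\E\langle f,g\rangle_N=\langle f,g\rangle$. The assignment path is such a function. It is denoted by $W$, and $\|W\|_N\le1$.

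Let $\Psi_i$ be the matrix with rows $\psi_{i1}^\top,\dots,\psi_{iT}^\top$, and define
\begin{align*}
C_i&\equiv\Bigl\{c\in\R^T:\ \sum_tc_t=0,\ \ c_tW_{it}\ge0\text{ for all }t\Bigr\},\\
\K_N&\equiv\Bigl\{v\in\R^{N\times T}:\ v_i\in C_i\text{ for all }i,\ \ \sum_i\Psi_i^\top v_i=0\Bigr\},\\
\K&\equiv\Bigl\{f\in L^2:\ f_1\in C_1\text{ a.s.},\ \ \E[\Psi_1^\top f_1]=0\Bigr\}.
\end{align*}
All three are closed convex cones (for $\K$, recall that $\Psi_1$ is bounded). Let $\hat r$ and $r$ be the projections of $W$ on $\K_N$ and $\K$.\footnote{The array $\hat r$ is a measurable function of $D_1,\dots,D_N$. For each set $J$ of cells, project $W$ on the subspace defined by the equality constraints of $\K_N$ and by $v_{it}=0$ for $(i,t)\in J$. This gives finitely many least squares residuals, each measurable. One of them is $\hat r$ (take $J$ to be its zero set), so $\hat r$ is the closest to $W$ among those that lie in $\K_N$.}

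The program (\ref{eq:prog}) minimizes $\|\gamma\|_N$ over $\gamma\in\K_N$ with $\langle W,\gamma\rangle_N=1$. By (\ref{eq:proj}), every such $\gamma$ satisfies
\[
1=\langle W,\gamma\rangle_N\le\langle\hat r,\gamma\rangle_N\le\|\hat r\|_N\|\gamma\|_N .
\]
If $\hat r=0$, there is therefore no feasible point. If $\hat r\neq0$, then
\begin{equation}\label{eq:sol}
\hat\gamma=\hat r/\|\hat r\|_N^2
\end{equation}
is feasible, since $\langle W,\hat r\rangle_N=\|\hat r\|_N^2$, and it attains the bound. It is the only solution, by the equality case of the Cauchy--Schwarz inequality.

\subsection{Lemmas}

Both lemmas use only random sampling and Assumption~\ref{as:bdd}.

\begin{lemma}{\sc(Averaging)}\label{lem:avg}
For each $N$ there is $\bar r\in\K$ such that $\E\langle f,\hat r\rangle_N=\langle f,\bar r\rangle$ for all $f\in L^2$.
\end{lemma}

\begin{proof}
The projection is unique, so relabeling the units permutes the rows of $\hat r$. Hence the pairs $(D_i,\hat r_i)$ all have the same distribution, and $\E|\hat r_1|^2=T\,\E\|\hat r\|_N^2\le T$. Define $\bar r\in L^2$ by $\bar r(D_1)\equiv\E[\hat r_1\mid D_1]$. Then
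\[
\E\langle f,\hat r\rangle_N=\frac1T\E[f_1^\top\hat r_1]=\langle f,\bar r\rangle,\qquad
\E[\Psi_1^\top\bar r_1]=\E[\Psi_1^\top\hat r_1]=\frac1N\E\Bigl[\sum_i\Psi_i^\top\hat r_i\Bigr]=0.
\]
The constraints defining $C_1$ are linear, with coefficients that depend only on $D_1$. Thus $\hat r_1\in C_1$ implies $\bar r_1\in C_1$ almost surely, and $\bar r\in\K$.
\end{proof}

\begin{lemma}{\sc(Rescaling)}\label{lem:res}
There are random arrays $\tilde r$, almost surely in $\K_N$, such that $\E\|r-\tilde r\|_N\to0$.
\end{lemma}

\begin{proof}
Because $r\in\K$, the vectors $\Psi_i^\top r_i$ are i.i.d.\ with mean zero and finite variance. Let $Z_i$ consist of a maximal set of their coordinates that are linearly independent as random variables. Then $\E[Z_1Z_1^\top]$ is invertible, and $\Psi_i^\top r_i=AZ_i$ almost surely for a fixed matrix $A$. (If the set is empty, take $\tilde r=r$.) Regress the constant $1$ on $Z_i$:
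\[
b\equiv\Bigl(\frac1N\sum_iZ_iZ_i^\top\Bigr)^{-1}\frac1N\sum_iZ_i,\qquad
\Delta\equiv\max_{i\le N}|Z_i^\top b|,
\]
with $\Delta\equiv\infty$ if the inverse does not exist. By the law of large numbers and Chebyshev's inequality, it exists with probability tending to one and $b=O_p(N^{-1/2})$. Also $\max_i|Z_i|=o_p(N^{1/2})$, because for every $\delta>0$
\[
\pr\Bigl(\max_i|Z_i|^2>\delta N\Bigr)\le N\,\pr\bigl(|Z_1|^2>\delta N\bigr)
\le\delta^{-1}\E\bigl[|Z_1|^2\mathbf 1_{|Z_1|^2>\delta N}\bigr]\to0.
\]
Hence $\Delta=o_p(1)$.

If $\Delta>1$, put $\tilde r\equiv0$. If $\Delta\le1$, put $\tilde r_i\equiv(1-Z_i^\top b)\,r_i$. The factors are then non-negative, so $\tilde r_i\in C_i$, and the normal equations give
\[
\sum_i\Psi_i^\top\tilde r_i=A\sum_iZ_i(1-Z_i^\top b)=0.
\]
In both cases $\tilde r\in\K_N$ and $\|r-\tilde r\|_N\le\min(\Delta,1)\,\|r\|_N$. By the Cauchy--Schwarz inequality and bounded convergence,
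$\E\|r-\tilde r\|_N\le\bigl(\E[\min(\Delta,1)^2]\bigr)^{1/2}\|r\|\to0$.
\end{proof}

\subsection{Theorems}

\noindent\textbf{Proof of Theorem \ref{th:id}}:
Let $\mu_{it}\equiv\E[Y_{it}(0)\mid U_i]$. Assumptions \ref{as:static} and \ref{as:unc} give $\E[Y_{it}\mid\uW_i,U_i]=\mu_{it}+W_{it}\E[\tau_{it}\mid U_i]$, so it suffices to show that $\sum_t\E[\gamma_{it}\mu_{it}]=0$. Under the two-way model this sum equals $\E[\alpha(U_i)\sum_t\gamma_{it}]+\sum_t\lambda_t\E[\gamma_{it}]=0$. Under Assumption~\ref{as:suf}, $\E[\gamma_{it}\mu_{it}\mid S_i]=\E[\gamma_{it}\mid S_i]\,\E[\mu_{it}\mid S_i]=0$. The combination is convex by the first and last conditions in (\ref{eq:dr}). \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:main}}:

\smallskip
\noindent\emph{Step 1: the projections converge.} Start from the identity
\[
\|\hat r-r\|_N^2=\langle W-r,\ \hat r-r\rangle_N+\langle W-\hat r,\ r-\hat r\rangle_N .
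\]
By Lemma~\ref{lem:avg}, the first term has expectation $\langle W-r,\bar r-r\rangle$. This is at most zero, by (\ref{eq:proj}) applied to $\K$. By (\ref{eq:proj}) applied to $\K_N$, we have $\langle W-\hat r,\tilde r-\hat r\rangle_N\le0$, so the second term is at most
\[
\langle W-\hat r,\ r-\tilde r\rangle_N\le\|W\|_N\|r-\tilde r\|_N\le\|r-\tilde r\|_N .
\]
Lemma~\ref{lem:res} now gives $\E\|\hat r-r\|_N^2\le\E\|r-\tilde r\|_N\to0$, which is (\ref{eq:key}).

\smallskip
\noindent\emph{Step 2: the limit is not zero.} Let $e\in L^2$ have entries $e_{it}$. Then $W-e\in\K$, for three reasons. Its entries sum to $T(\oW_i-\E[\oW_i\mid S_i,X_i])=0$. They equal $1-e_{it}\ge0$ in treated periods. Finally, $\E[\Psi_i^\top(\uW_i-e_i)]=0$, because $\Psi_i$ is a function of $(S_i,X_i)$. By (\ref{eq:proj}) and Assumption~\ref{as:overlap},
\[
\langle r,W-e\rangle\ge\langle W,W-e\rangle=\frac1T\sum_t\E[e_{it}(1-e_{it})]>0,
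\]
so $r\neq0$.

\smallskip
\noindent\emph{Step 3: parts (a) and (b).} The law of large numbers gives $\|r\|_N\to\|r\|$ in probability, so by Step~1 also $\|\hat r\|_N\to\|r\|>0$ in probability. Hence $\hat r\ne0$ with probability tending to one, which proves (a). Put $\gamma^\star\equiv r/\|r\|^2$ and $d\equiv\hat\gamma-\gamma^\star$. When $\hat r\neq0$, Jensen's inequality and (\ref{eq:sol}) give
\[
\frac1T\sum_t\|d_t\|_2\le\|d\|_N\le\frac{\|\hat r-r\|_N}{\|\hat r\|_N^2}
+\|r\|_N\left|\frac1{\|\hat r\|_N^2}-\frac1{\|r\|^2}\right|=o_p(1),
\]
which proves (b).

\smallskip
\noindent\emph{Step 4: part (c).} In either case of Assumption~\ref{as:either},
\[
Y_{it}=a_i+\psi_{it}^\top\theta+W_{it}\E[\tau_{it}\mid D_i]+\epsilon_{it}
\]
for a constant vector $\theta$, with $a_i=0$ in case (i) and $a_i=\alpha(U_i)$ in case (ii). Since $\hat\gamma\in\K_N$, the first two terms drop out of $\hat\tau$, and
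\begin{equation}\label{eq:dec}
\sqrt N(\hat\tau-\tau_{cond})=\sqrt N\langle\gamma^\star,\epsilon\rangle_N+\sqrt N\langle d,\epsilon\rangle_N .
\end{equation}

Next, $\E[\epsilon_{it}\mid D_i]=0$. Indeed, $\nu_{it}$ is a function of $(Y_{it}(0),U_i,X_i)$, so Assumption~\ref{as:unc} gives $\E[\nu_{it}\mid D_i,U_i]=\E[\nu_{it}\mid U_i,X_i]=0$. In case (i), $\upsilon_{it}$ is a function of $(U_i,S_i,X_i)$, so Assumption~\ref{as:suf} gives $\E[\upsilon_{it}\mid D_i]=\E[\upsilon_{it}\mid S_i,X_i]=0$. The last term of $\epsilon_{it}$ is centered by construction.

The first term in (\ref{eq:dec}) is therefore $N^{-1/2}$ times a sum of i.i.d.\ variables $\frac1T\sum_t\gamma^\star_{it}\epsilon_{it}$ with mean zero and variance $\sigma^2\le\overline\sigma^2\|\gamma^\star\|^2<\infty$. It converges in distribution to $\mathcal N(0,\sigma^2)$, a point mass if $\sigma^2=0$.

For the second term, condition on $\mathcal D\equiv(D_1,\dots,D_N)$. Then $d$ is fixed, and the vectors $\epsilon_i$ are independent and centered with $\E[|\epsilon_i|^2\mid\mathcal D]\le T\overline\sigma^2$. Hence
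\[
\E\bigl[N\langle d,\epsilon\rangle_N^2\mid\mathcal D\bigr]
=\frac1{NT^2}\sum_i\E\bigl[(d_i^\top\epsilon_i)^2\mid\mathcal D\bigr]\le\overline\sigma^2\|d\|_N^2 .
\]
For every $\delta>0$, the conditional Chebyshev inequality, Step~3, and bounded convergence give
\[
\pr\bigl(\sqrt N\,|\langle d,\epsilon\rangle_N|>\delta\bigr)\le\E\Bigl[\min\bigl(1,\ \overline\sigma^2\|d\|_N^2/\delta^2\bigr)\Bigr]\to0 .
\]
The second term in (\ref{eq:dec}) is thus $o_p(1)$, which proves (c). \qed

\end{document}
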